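\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\ta}{\widetilde{\alpha}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Bin}{Bin}

\begin{document}

\title{On the Optimal Error Probability of the\\ Binary Defect and Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the binary defect and erasure channel (BDEC), a cell is stuck with probability $\beta$, a normal cell is erased with probability $\alpha$, and only the encoder knows the defects. Kim and Vijaya Kumar showed that partitioned linear codes achieve its capacity $C=(1-\alpha)(1-\beta)$. For fixed $0<\alpha,\beta<1$, we determine the optimal average error probability up to a factor $1+o(1)$ at all rates above an explicit rate $R_0$, which lies strictly below the critical rate. For $n$ cells and $M$ messages it is asymptotic to $\E[M/(M+2^V)]$, where $V$ is binomial with parameters $n$ and $C$. The new part is the converse, by which the Poisson matching bound of Li and Anantharam is asymptotically exact in this range. It yields the largest message length at a fixed error probability to within $o(1)$ bits. We also give a random ensemble, with polynomial-time encoding and decoding and no redundancy allocation, that asymptotically attains the optimal error probability at these rates. In contrast, every allocation for the partitioned scheme loses $\Omega(\sqrt n)$ bits at a fixed failure probability.
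\end{abstract}

\section{Introduction}

The binary erasure channel (BEC) of Elias \cite{Elias} and the binary defect channel (BDC) of Kuznetsov and Tsybakov \cite{KT} both lose one bit of capacity for each faulty position. They differ in who knows these positions: the decoder in the BEC, and the encoder in the BDC. Memories with defects are a basic example of channels with state information at the encoder \cite{GP,HE}.

Kim and Vijaya Kumar \cite{KK14} developed the duality of these two channels and combined them into the binary defect and erasure channel (BDEC). Each of $n$ cells is independently stuck at a uniformly random bit with probability $\beta$, erased with probability $\ta=\alpha(1-\beta)$, or \emph{intact} with probability
\begin{equation}
C=(1-\alpha)(1-\beta).
\end{equation}
The encoder knows the locations and values of the defects. The decoder sees the erasures but cannot tell a stuck cell from an intact one. The coding theorem of \cite{KK14} states that Heegard's partitioned linear codes \cite{Heegard} achieve the capacity $C$ when both ends solve linear equations. These codes divide their redundancy in advance between defects and erasures, and the best division is studied in \cite{KK14,KK18}.

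More is now known. Let $\epsilon^*(n,M)$ be the least average error probability of any code with $M$ equiprobable messages, and let $V\sim\Bin(n,C)$ count the intact cells. Second-order achievability bounds for channels with state were given by Watanabe, Kuzuoka and Tan \cite{WKT} and by Scarlett \cite{Scarlett}, who observed that his bound is tight for a memory with defects and random errors. The Poisson matching lemma of Li and Anantharam \cite[Theorem 2]{LA} and the counting converse for the BEC \cite{PPV} specialize to
\begin{equation}\label{eq:known}
\E\left[\left(1-\frac{2^V}{M}\right)^{+}\right]\le\epsilon^*(n,M)\le F_n(M)\triangleq\E\left[\frac{M}{M+2^V}\right].
\end{equation}
At a fixed error probability, these bounds determine the message length up to $O(1)$ bits, but the gap does not vanish. At fixed rates between the critical rate
\begin{equation}
\Rcr=\frac{C}{2-C}
\end{equation}
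and $C$, they differ by a factor of constant order. Below $\Rcr$ they differ exponentially.

We close these gaps above an explicit rate. Let $h$ be the binary entropy function, with all logarithms to base 2 unless written $\ln$, and define
\begin{equation}\label{eq:R0}
\gamma=\min\left\{\frac{1-\alpha}{2\alpha},\frac1{10}\right\},\qquad
R_0=\Rcr-\frac{2\ta\gamma\,(1-h(\gamma))}{2-C}.
\end{equation}
Our main result, Theorem~\ref{thm:main}, states that for fixed $0<\alpha,\beta<1$ and $R>R_0$,
\begin{equation}
F_n\big((1-o(1))M\big)\le\epsilon^*(n,M)\le F_n(M)\qquad\text{uniformly in }M\ge2^{nR}.
\end{equation}
This determines the error probability, the success probability and the largest code size at a fixed error probability, each up to a factor $1+o(1)$. For $R_0<R<\Rcr$, it also leads to a quantitative limit on the duality: giving the defects to the encoder instead of the decoder asymptotically doubles the optimal error probability.

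For comparison, on symmetric channels without state, Altu\u{g} and Wagner \cite{AW} found the order of the optimal error probability above the critical rate. Exact constants are known for the random coding ensemble \cite{Honda}. Below the critical rate, Barg and McGregor \cite{BM} found the optimal exponent on an interval of rates for sufficiently noisy binary symmetric channels. Bavarian \emph{et al.} \cite{Bavarian} proved that matching by a common random order is optimal in the related problem of correlated sampling, for worst-case pairs of sets. In our problem the sets are random subcubes, and the two ends need only agree on a message.

Section~\ref{sec:common} bounds one combinatorial quantity that governs both masking and erasure correction. Section~\ref{sec:BDEC} joins the two resulting constraints into the converse for the BDEC, gives the polynomial-time scheme, and measures the cost of redundancy allocation. Section~\ref{sec:num} evaluates $R_0$ for some channels, and Section~\ref{sec:con} concludes.

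\section{Common Bounds for Erasures and Defects}\label{sec:common}

\subsection{Restrictions of a List}

In this section $n=e+v$, and $T$ is a list of words in $\{0,1\}^n$, with repetitions allowed. Its \emph{load} is $x=|T|2^{-v}$. Let $K_v(T)$ be the expected number of distinct restrictions of its members to a uniformly random set of $v$ coordinates, and let
\begin{equation}
L_v(T)=|T|-K_v(T).
\end{equation}
These quantities have two dual meanings.
\begin{itemize}
\item \emph{Defects:} If $v$ random cells are stuck at uniformly random values, then some member of $T$ masks them with probability $2^{-v}K_v(T)$.
\item \emph{Erasures:} If $T$ is a codebook and $e$ random cells are erased, then the error probabilities of its members sum to at least $L_v(T)$, with equality for maximum likelihood decoding.
\end{itemize}

We use two elementary properties. First, for disjoint sublists $T_i$ of $T$,
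\begin{equation}\label{eq:super}
L_v(T)\ge\sum_iL_v(T_i).
\end{equation}
Second, let $v'\le v$ and choose $v-v'$ coordinates at random. Sort the members of $T$ by their values $\mathbf z$ on these coordinates, and then delete the coordinates. This \emph{shortening} gives $2^{v-v'}$ possibly empty lists $T_{\mathbf z}$ in $\{0,1\}^{e+v'}$ whose average load is $x$, and
\begin{equation}\label{eq:short}
K_v(T)=\E\sum_{\mathbf z}K_{v'}(T_{\mathbf z}),\qquad L_v(T)=\E\sum_{\mathbf z}L_{v'}(T_{\mathbf z}).
\end{equation}

\subsection{Bound on Masking Defects}

A list of independent uniform words masks the defects with probability close to $1-\exp(-x)$. We need the fact that no list does appreciably better.

\begin{lemma}\label{lem:mask}
For every $\delta\in(0,1)$ there is an $n_0$ such that, for $e,v\ge n_0$, every list $T$ of load $x$ satisfies
\begin{equation}
2^{-v}K_v(T)\le1-\exp(-x)+\delta.
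\end{equation}
\end{lemma}

\begin{IEEEproof}
By \eqref{eq:short} and concavity, it suffices to find one $v$ for which the claim holds for all large $e$. We may assume $x\le x^*=\ln(1/\delta)$. Choose $j\ge1$ such that $(1-2^{-j})^{2^jx}\ge\exp(-x)-\delta/2$ on $[0,x^*]$, and put $\eta=\delta/(4j)$. Choose $v>j$ with $(1-\eta)^{v-j}\exp(2^jx^*)\le\eta$, and let $e\ge v/\eta$.

Visit the coordinates in a uniformly random order and draw a fair bit for each. Let $T_t$ consist of the members that match the first $t$ bits, and let $N_t=|T_t|$. Then $\E N_t=2^{v-t}x$ and $P(N_v\ge1)=2^{-v}K_v(T)$.

For a nonempty sublist $S$, let $a(S)$ count the coordinates on which all its members agree. Call $S$ \emph{bad} if $a(S)/(2n)\le(1-\eta)2^{-|S|}$. We have $P(S\subseteq T_t)\le(a(S)/(2n))^t$. Hence, for $v-j\le t<v$, the probability that $T_t$ has a bad sublist is at most
\begin{equation}
(1-\eta)^t\sum_{i\ge1}\binom{|T|}{i}2^{-it}\le(1-\eta)^{v-j}\exp(2^jx^*)\le\eta.
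\end{equation}

Condition on the first $t$ steps, and suppose that $T_t$ has no bad sublist. The next step removes all members of a given nonempty $S\subseteq T_t$ with probability
\begin{equation}
\frac{a(S)-t}{2(n-t)}\ge\frac{a(S)}{2n}-\frac{v}{2n}\ge2^{-|S|}-\eta.
\end{equation}
For $0\le\zeta\le1$, with $0^0=1$, the binomial theorem gives
\begin{equation}
\zeta^{N_{t+1}}=\sum_{S\subseteq T_t}\zeta^{N_t-|S|}(1-\zeta)^{|S|}\,1\{S\cap T_{t+1}=\emptyset\}.
\end{equation}
The weights sum to one, so the conditional expectation is at least $((1+\zeta)/2)^{N_t}-\eta$. Removing the conditioning,
\begin{equation}
\E\,\zeta^{N_{t+1}}\ge\E\left(\frac{1+\zeta}{2}\right)^{N_t}-2\eta.
\end{equation}
Start from $t=v-1$ and $\zeta=0$, and apply this $j$ times. By Jensen's inequality,
\[
P(N_v=0)\ge\E(1-2^{-j})^{N_{v-j}}-2j\eta\ge(1-2^{-j})^{2^jx}-\frac\delta2\ge\exp(-x)-\delta,
\]
which is the claim.
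\end{IEEEproof}

\subsection{Bound on Correcting Erasures}

Define the increasing convex function $\psi(x)=x-1+\exp(-x)$ on $[0,\infty)$. Lemma~\ref{lem:mask} says that $L_v(T)\ge2^v(\psi(x)-\delta)$, which is empty for small loads. Below the critical rate the relevant loads are exponentially small, so we need a multiplicative bound.

We first count colliding pairs by a polynomial minorant. This is the linear programming method, applied to such counts in \cite{AB}. We then use a reverse union bound, as in \cite{Litsyn,BM}, and finally pass to larger lists by shortening, in the spirit of the straight-line bound \cite{SGB}. Each step is arranged to lose only a factor $1-o(1)$.

Fix constants
\begin{equation}\label{eq:const}
0<\gamma\le\frac1{10},\qquad h(\gamma)<\kappa<\frac12,
\end{equation}
which is possible since $h(1/10)<0.47$. Words \emph{collide} if they agree on the random set of $v$ coordinates. Let $\Pi(T)$ be the expected number of unordered colliding pairs in $T$. In the next two lemmas, $o(1)$ refers to $v\to\infty$ and is uniform in $e$ and $T$.

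\begin{lemma}\label{lem:pairs}
If $e\ge v/\gamma$ and $|T|\ge2^{\kappa v}/5$, then $\Pi(T)\ge(1-o(1))|T|^22^{-v-1}$.
\end{lemma}

\begin{IEEEproof}
Two words that agree in $n/2+z$ coordinates collide with probability
\begin{equation}
p(z)=\prod_{j=0}^{v-1}\frac{n/2+z-j}{n-j}=\sum_{i=0}^vc_iz^i.
\end{equation}
All $c_i$ are positive because $n\ge11v$. Choose $\gamma'\in(\gamma,1/9)$ with $h(\gamma')<\kappa$. Let $s$ be the largest even integer not exceeding $\gamma'v$, and put $g(z)=\sum_{i<s}c_iz^i$.

\emph{1) We have $g(z)\le p(z)$ whenever $n/2+z\in\{0,\ldots,n\}$.}
On $[v-1-n/2,\infty)$ all derivatives of $p$ are nonnegative, so there the claim follows from Taylor's theorem and the evenness of $s$. At the remaining points, $p(z)=0$ and $z\le-9n/22$. Now $c_i/c_0$ is the $i$-th elementary symmetric function of $v$ numbers that are each at least $2/n$. Thus, for $i<s$,
\begin{equation}
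\frac{c_{i+1}|z|}{c_i}\ge\frac{v-i}{i+1}\cdot\frac{2|z|}{n}\ge8\cdot\frac9{11}>1.
\end{equation}
Grouping the terms of $g$ in consecutive pairs gives $g(z)\le0$.

\emph{2) Estimates for $g$.}
For $z>0$, the numbers $c_iz^i/p(z)$ form the distribution of a sum $I_z$ of independent Bernoulli variables with means $z/(n/2+z-j)$, $0\le j<v$. At $z=n/2$ these means are at least $1/2$ and $p(z)=1$. Therefore
\begin{equation}\label{eq:diag}
g(n/2)=P(I_{n/2}<s)\le2^{-v+vh(\gamma')}=o(|T|2^{-v}).
\end{equation}

Let $n/2+Z_0$ be the number of agreements of two independent uniform words, so that $\E p(Z_0)=2^{-v}$. Given that these words collide, $Z_0$ is distributed as $Z_1=v/2+B-e/2$ with $B\sim\Bin(e,1/2)$. By the symmetry of $Z_0$,
\begin{equation}
2^{-v}-\E g(Z_0)\le2\,\E\Big[1\{Z_0>0\}\sum_{i\ge s}c_iZ_0^i\Big]=2^{1-v}P(Z_1>0,\ I_{Z_1}\ge s).
\end{equation}
When $Z_1>0$, the Bernoulli means in $I_{Z_1}$ are at most $Z_1/B$. With probability $1-o(1)$ this ratio is at most $\gamma+o(1)$, since $v/e\le\gamma$ and $B/e\to1/2$. As $s/v\to\gamma'>\gamma$, Chebyshev's inequality gives
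\begin{equation}\label{eq:mean}
\E g(Z_0)\ge(1-o(1))2^{-v}.
\end{equation}

\emph{3) Comparison with uniform words.}
Let $n/2+Z$ be the number of agreements of two independent uniform members of $T$. Write a uniform member of $T$ as $(\sigma_1,\ldots,\sigma_n)\in\{\pm1\}^n$. Then
\begin{equation}
\E Z^i=2^{-i}\sum_{j_1,\ldots,j_i}\big(\E\,\sigma_{j_1}\cdots\sigma_{j_i}\big)^2\ge\E Z_0^i,
\end{equation}
because the terms in which every index occurs an even number of times already contribute $\E Z_0^i$. This is Sidelnikov's inequality \cite{Sid}. It implies $\E g(Z)\ge\E g(Z_0)$, and part 1 gives
\[
2\Pi(T)\ge|T|^2\,\E g(Z_0)-|T|\,g(n/2).
\]
The lemma follows from \eqref{eq:diag} and \eqref{eq:mean}.
\end{IEEEproof}

\begin{lemma}\label{lem:small}
If $e\ge v/\gamma$ and $2^{\kappa v}/5\le|T|\le5\cdot2^{\kappa v}$, then $L_v(T)\ge(1-o(1))|T|^22^{-v-1}$.
\end{lemma}

\begin{IEEEproof}
Put $\Pi_0=\min\{\Pi(T),|T|^22^{-v-1}\}$. By Lemma~\ref{lem:pairs}, $\Pi_0=(1-o(1))|T|^22^{-v-1}$, and this tends to zero since $\kappa<1/2$. Let $S$ be a minimal sublist with $\Pi(S)\ge\Pi_0$. By \eqref{eq:super}, it suffices to show that $L_v(S)\ge(1-o(1))\Pi_0$. If $|S|=2$, then $L_v(S)=\Pi(S)$ and we are done. Otherwise, minimality gives
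\begin{equation}
(|S|-2)\Pi(S)=\sum_{\mathbf c\in S}\Pi(S\setminus\{\mathbf c\})<|S|\Pi_0,
\end{equation}
so that $\Pi(S)<3\Pi_0$.

A given set of $d$ coordinates is entirely erased with probability $f(d)=\prod_{i=0}^{d-1}(e-i)^+/(n-i)$. The factors are nonincreasing, so $f(d)\ge f(D)^{d/D}$ for $1\le d\le D$. Three binary words with mutual distances $d_1,d_2,d_3$ are nonconstant on exactly $D=(d_1+d_2+d_3)/2$ coordinates. Hence they collide with probability
\begin{equation}
f(D)\le\sqrt{f(d_1)f(d_2)f(d_3)}.
\end{equation}
Let $W$ be the symmetric matrix indexed by $S$ with zero diagonal and with entry $\sqrt{f(d)}$ for two members at distance $d$. The expected number of colliding triples in $S$ is at most
\begin{equation}
\tfrac16\tr W^3\le\tfrac16(\tr W^2)^{3/2}=\tfrac16(2\Pi(S))^{3/2}\le\Pi(S)\sqrt{\Pi_0}.
\end{equation}
A class of $i\ge1$ members with the same restriction contributes $i-1\ge\binom i2-\binom i3$ to the count defining $L_v(S)$. Therefore $L_v(S)\ge(1-\sqrt{\Pi_0})\Pi(S)$.
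\end{IEEEproof}

\begin{theorem}\label{thm:erase}
Let $x_0(e,v)=2^{-(1-\kappa)\min\{v,\gamma e\}}$. For every $\delta\in(0,1)$ there is an $n_0$ such that, for $e,v\ge n_0$, every list $T$ of load $x\ge x_0(e,v)$ satisfies
\begin{equation}
L_v(T)\ge(1-\delta)2^v\psi(x).
\end{equation}
\end{theorem}

\begin{IEEEproof}
First let $x\le x_1$, where $x_1>0$ is a sufficiently small constant. Put
\[
v'=\left\lfloor\frac{\log(1/x)}{1-\kappa}\right\rfloor,\qquad M_0=2^{v'}x.
\]
Then $v'\le\min\{v,\gamma e\}$ and $2^{\kappa v'}/2\le M_0\le2^{\kappa v'}$, and the choice of $x_1$ makes $v'$ as large as we wish. We claim that every list $T'$ in $\{0,1\}^{e+v'}$ satisfies
\begin{equation}\label{eq:tangent}
L_{v'}(T')\ge(1-\delta)\,x\,(|T'|-M_0/2).
\end{equation}
This is trivial for $|T'|\le M_0/2$. For $M_0/2\le|T'|\le5M_0$, it follows from Lemma~\ref{lem:small} and $|T'|^2\ge2M_0|T'|-M_0^2$. A longer list can be partitioned into sublists $S$ with $2M_0\le|S|\le5M_0$. Each has $L_{v'}(S)\ge(1-\delta)x|S|$ by Lemma~\ref{lem:small}, and \eqref{eq:super} completes the proof of the claim.

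Substituting \eqref{eq:tangent} into \eqref{eq:short} gives $L_v(T)\ge(1-\delta)2^vx^2/2\ge(1-\delta)2^v\psi(x)$. For $x>x_1$, apply Lemma~\ref{lem:mask} with $\delta\psi(x_1)$ in place of $\delta$.
\end{IEEEproof}

\section{Binary Defect and Erasure Channel}\label{sec:BDEC}

\subsection{Optimal Error Probability of BDEC}

Let $\mathcal U$ and $\mathcal E$ be the disjoint sets of defects and erasures, of sizes $u$ and $e$. From now on $v=n-u-e$ and
\begin{equation}
\mu=M2^{-v}.
\end{equation}
Encoders and decoders are arbitrary functions; randomization cannot lower the optimal average error probability. Let $\epsilon(u,e)$ denote the error probability of a code conditioned on the two counts.

The next lemma is the core of the converse. By Lemma~\ref{lem:mask}, the encoder must spread each message over many words. By Theorem~\ref{thm:erase}, the decoder cannot serve many words well. We rank the words by how often they are used and apply both constraints at every rank.

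\begin{lemma}\label{lem:fixed}
Fix $\gamma,\kappa$ as in \eqref{eq:const}. For every $\eta\in(0,1)$ there is an $n_1$ such that, if $u,e,v\ge n_1$ and $\mu\ge n_1x_0(e,v)$, then every code with $M$ messages satisfies
\begin{equation}
\epsilon(u,e)\ge(1-\eta)\frac{\mu}{1+\mu}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Choose $\delta\in(0,1)$ with $(1-\delta)(1-\delta-2\sqrt\delta)\ge1-\eta$. Let $w$ be an integer that serves as $n_0$ in both Lemma~\ref{lem:mask} and Theorem~\ref{thm:erase}, and take $n_1\ge\max\{2w,2^w/\delta\}$. Then $x_0(e,v-w)\le2^wx_0(e,v)\le\delta\mu$. Consequently, a list $T$ in $\{0,1\}^{e+v-w}$ of \emph{any} load $x=|T|2^{-(v-w)}$ satisfies
\begin{equation}\label{eq:anyload}
L_{v-w}(T)\ge(1-\delta)2^{v-w}\psi\big((x-\delta\mu)^+\big),
\end{equation}
and the right side is convex in $x$.

\emph{1) Separating defects from erasures.}
Let $\mathcal J$ consist of $\mathcal U$ and $w$ randomly chosen intact cells, and condition on $\mathcal J$. Then $\mathcal U$ is a uniform $u$-subset of $\mathcal J$, and $\mathcal E$ is an independent uniform $e$-subset of its complement.

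For a message $m$ and $\mathbf z\in\{0,1\}^{\mathcal J}$, let $a(m,\mathbf z)$ be the probability, given $m$, that the stored word equals $\mathbf z$ on $\mathcal J$. The stored word includes the stuck values. Let $b(m,\mathbf z)$ be the minimum, over all stored words that extend $\mathbf z$, of the probability over $\mathcal E$ that the decoder does not output $m$. Since $\mathcal E$ is independent of the message and the defects, the conditional error probability satisfies
\begin{equation}\label{eq:ab}
\epsilon_{\mathcal J}\ge\frac1M\sum_{m,\mathbf z}a(m,\mathbf z)\,b(m,\mathbf z).
\end{equation}
Number the pairs $(m,\mathbf z)$ so that $a_1\ge a_2\ge\cdots$, and let $b_i$ be the corresponding values of $b$. Put $N=2^uM$.

\emph{2) Constraint from the defects.}
Consider the first $i$ pairs. For each $m$, let $S_m$ be the set of $\mathbf z$ that occur with $m$ among them. The stored word can restrict to a member of $S_m$ only if some member masks the defects. Thus $\sum_{\mathbf z\in S_m}a(m,\mathbf z)\le2^{-u}K_u(S_m)$. The loads $|S_m|2^{-u}$ have average $i/N$. Lemma~\ref{lem:mask}, with $(w,u)$ in place of $(e,v)$, and concavity give
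\begin{equation}\label{eq:A}
\frac1M\sum_{j\le i}a_j\le1-\exp(-i/N)+\delta.
\end{equation}
Let $\tau$ be a random variable with density $2^ua_i$ on $((i-1)/N,i/N]$ for each $i$. The left side of \eqref{eq:A} is $P(\tau\le i/N)$. Interpolating, again by concavity,
\begin{equation}\label{eq:tail}
P(\tau>t)\ge(\exp(-t)-\delta)^+\ge\exp(-t)-\sqrt\delta\exp(-t/2)\qquad(t\ge0).
\end{equation}

\emph{3) Constraint from the erasures.}
Now group the same $i$ pairs by $\mathbf z$. For each pair take a word attaining the minimum in $b(m,\mathbf z)$, and keep its part outside $\mathcal J$. This gives a list $T_{\mathbf z}$ for each of the $2^{u+w}$ values of $\mathbf z$. With $\mathbf z$ fixed, the decoder acts as an erasure decoder for $T_{\mathbf z}$, whose members belong to different messages. Their values of $b$ therefore sum to at least $L_{v-w}(T_{\mathbf z})$. The loads of these lists have average $i2^{-u-v}=\mu i/N$. By \eqref{eq:anyload} and convexity,
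\begin{equation}\label{eq:B}
\sum_{j\le i}b_j\ge(1-\delta)N\,\Psi(i/N),\qquad\Psi(t)\triangleq\frac1\mu\,\psi\big(\mu(t-\delta)^+\big).
\end{equation}

\emph{4) Combining the constraints.}
Set $a_i=0$ after the last pair. Then
\begin{align}
\epsilon_{\mathcal J}&\ge\frac1M\sum_i(a_i-a_{i+1})\sum_{j\le i}b_j\label{eq:c1}\\
&\ge(1-\delta)2^u\sum_i(a_i-a_{i+1})\Psi(i/N)=(1-\delta)\,\E\Psi'(\tau)\label{eq:c2}\\
&=(1-\delta)\int_0^\infty\mu\exp(-\mu t)\,P(\tau>t+\delta)\,dt\label{eq:c3}\\
&\ge(1-\delta)\left(\frac{(1-\delta)\mu}{1+\mu}-\frac{\sqrt\delta\,\mu}{1/2+\mu}\right)\ge(1-\eta)\frac\mu{1+\mu}.\label{eq:c4}
\end{align}
Here \eqref{eq:c1} is \eqref{eq:ab} summed by parts, and \eqref{eq:c2} uses \eqref{eq:B} and a second summation by parts. Equation \eqref{eq:c3} holds because $\Psi'(t)=1-\exp(-\mu(t-\delta)^+)$, and \eqref{eq:c4} uses \eqref{eq:tail}. Averaging over $\mathcal J$ proves the lemma.
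\end{IEEEproof}

We regard $F_n$ in \eqref{eq:known} as an increasing function of a positive real variable.

\begin{theorem}\label{thm:main}
Fix $0<\alpha,\beta<1$, $R>R_0$ and $\delta\in(0,1)$. For all sufficiently large $n$ and all integers $M\ge2^{nR}$,
\begin{equation}\label{eq:main}
F_n\big((1-\delta)M\big)\le\epsilon^*(n,M)\le F_n(M).
\end{equation}
In particular, both $\epsilon^*(n,M)/F_n(M)$ and $(1-\epsilon^*(n,M))/(1-F_n(M))$ tend to one, uniformly in $M\ge2^{nR}$.
\end{theorem}

\begin{IEEEproof}
\emph{1) Upper bound.}
This is the argument of \cite{LA}, specialized to the BDEC. Order all message--word pairs uniformly at random. The encoder takes the first pair with the given message whose word masks the defects. The decoder takes the first pair whose word agrees with the output. Fix the message, the defects and $\mathcal E$. For each of the $2^{e+v}$ possible choices of the encoder, the union of the two sets searched has $2^{e+v}+(M-1)2^e$ pairs. Both ends select that choice exactly when it comes first in this union. Hence they agree with probability $2^v/(2^v+M-1)\ge1/(1+\mu)$, and averaging gives the bound.

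\emph{2) Reduction to typical counts.}
Take $\gamma$ from \eqref{eq:R0}. Since $R>R_0$, we can choose $\kappa\in(h(\gamma),1/2)$ with
\begin{equation}\label{eq:kappa}
\Rcr-R<(1-\kappa)\frac{2\ta\gamma}{2-C}.
\end{equation}
Let $\eta=(\delta/8)^2$, and call the counts \emph{typical} if they meet the hypotheses of Lemma~\ref{lem:fixed}.

Given the defects and $\mathcal E$, only $2^v$ outputs are possible, so $\epsilon(u,e)\ge(1-1/\mu)^+$. Thus the difference $\Gamma=\mu/(1+\mu)-\epsilon(u,e)$ always satisfies
\[
\Gamma\le\min\{\mu,\mu^{-2}\}\le\min\{\mu,\mu^{-1}\}.
\]
For typical counts, Lemma~\ref{lem:fixed} improves this to
\[
\Gamma\le\min\{\eta\mu,\eta,\mu^{-2}\}\le\sqrt\eta\min\{\mu,\mu^{-1}\}.
\]
Put $\Delta=\E\min\{\mu,\mu^{-1}\}$, and let $\widetilde P$ be the law of the counts reweighted by $\min\{\mu,\mu^{-1}\}/\Delta$. We obtain
\begin{equation}
F_n(M)-\epsilon^*(n,M)\le\Delta\left(\frac\delta8+\widetilde P(\text{not typical})\right).
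\end{equation}
On the other hand,
\begin{equation}
F_n(M)-F_n((1-\delta)M)\ge\delta\,\E\frac{\mu}{(1+\mu)^2}\ge\frac{\delta\Delta}4.
\end{equation}
It remains to prove that $\widetilde P(\text{not typical})\to0$ uniformly in $M\ge2^{nR}$.

\emph{3) Concentration of the counts.}
Let $R_n=(\log M)/n$ and $R_+=2C/(1+C)<1$. We have
\begin{equation}
\frac{\widetilde P(V=v+1)}{\widetilde P(V=v)}=\frac{n-v}{v+1}\cdot\frac C{1-C}\cdot\chi_v,
\end{equation}
where $1/2\le\chi_v\le2$, and $\chi_v=1/2$ for $v\ge nR_n$. Put $\nu=\min\{\max\{\Rcr,R_n\},R_+\}$ and fix a small $\xi>0$. For large $n$, the ratio exceeds one by a constant for $v/n\le\Rcr-\xi/2$, and is below one by a constant for $v/n\ge\nu+\xi/2$. Therefore
\begin{equation}
\Rcr-\xi\le V/n\le\nu+\xi
\end{equation}
with $\widetilde P$-probability $1-o(1)$, uniformly in $M$. The conditional law of $e$ given $V$ is still $\Bin(n-V,\ta/(1-C))$. So, with probability $1-o(1)$, all of $u,e,v$ exceed $cn$ for a constant $c>0$ that depends only on $\alpha$ and $\beta$.

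The remaining hypothesis of Lemma~\ref{lem:fixed} reads
\begin{equation}\label{eq:hyp}
v-nR_n+\log n_1\le(1-\kappa)\min\{v,\gamma e\}.
\end{equation}
If $R_n\ge\Rcr$, the left side is at most $\xi n+\log n_1$, and \eqref{eq:hyp} holds for small $\xi$. If $R\le R_n<\Rcr$, then $v/n\to\Rcr$ and $e/n\to2\ta/(2-C)$ in probability. Since $2\ta\gamma\le C$, \eqref{eq:hyp} then follows from \eqref{eq:kappa}. This proves \eqref{eq:main}.

The last assertion follows because $F_n((1-\delta)M)\ge(1-\delta)F_n(M)$ and $1-F_n((1-\delta)M)\le(1-F_n(M))/(1-\delta)$.
\end{IEEEproof}

Kim and Vijaya Kumar also consider the case in which only the decoder knows the defects. That channel is equivalent to a BEC of the same capacity $C$. Denote its optimal error probability by $\epsilon^*_{\mathrm{dec}}(n,M)$.

\begin{corollary}\label{cor:two}
Fix $0<\alpha,\beta<1$ and $R_0<R<\Rcr$, and let $M=\lceil2^{nR}\rceil$. Then
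\begin{equation}
\epsilon^*(n,M)=(1+o(1))\,M\left(1-\frac C2\right)^n=(2+o(1))\,\epsilon^*_{\mathrm{dec}}(n,M).
\end{equation}
\end{corollary}

\begin{IEEEproof}
We have $\E\mu=M(1-C/2)^n$. Under the law reweighted by $\mu/\E\mu$, the variable $V$ is $\Bin(n,\Rcr)$, so $\mu\to0$ in probability. Hence $F_n(M)=(1+o(1))\E\mu$, and Theorem~\ref{thm:main} gives the first equality.

Next, $\epsilon^*_{\mathrm{dec}}$ is the minimum of $\E L_V(T)/M$ over lists of $M$ words of length $n$. Since $L_v(T)\le\Pi(T)$, a list of independent uniform words shows that $\epsilon^*_{\mathrm{dec}}\le\E\mu/2$. Under the reweighted law, \eqref{eq:hyp} again holds with probability $1-o(1)$, and it implies $\mu\ge x_0(n-v,v)$. With that probability, Theorem~\ref{thm:erase} gives $L_v(T)/M\ge(1-o(1))\psi(\mu)/\mu=(1-o(1))\mu/2$ for every $T$. Thus $\epsilon^*_{\mathrm{dec}}\ge(1-o(1))\E\mu/2$.
\end{IEEEproof}

Let $M^*(n,\epsilon)$ be the largest $M$ with $\epsilon^*(n,M)\le\epsilon$, and let $\Phi$ be the standard normal distribution function. The following consequence of Theorem~\ref{thm:main} is derived in the Appendix.

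\begin{corollary}\label{cor:fixed}
Fix $0<\alpha,\beta,\epsilon<1$ and put $q=\Phi^{-1}(1-\epsilon)$. Then $k^*=\log M^*(n,\epsilon)$ satisfies
\begin{equation}\label{eq:expansion}
k^*+\omega(k^*)=nC-q\sqrt{nC(1-C)}+\frac{1-2C}6(q^2-1)+o(1),
\end{equation}
where the periodic function
\begin{equation}\label{eq:omega}
\omega(k)=\frac{2\pi}{\ln2}\sum_{j\ge1}\frac{\sin(2\pi jk)}{\sinh(2\pi^2j/\ln2)}
\end{equation}
is smaller than $10^{-11}$ in absolute value.
\end{corollary}

\subsection{Coding Scheme for BDEC}

The random order in the proof of Theorem~\ref{thm:main} has exponential size. We replace it by an affine order, which can be followed by solving linear equations. A sparse random marking of the words then makes pairwise independence sufficient.

Let $n\ge2$ and $M=2^k$ with $1\le k\le n$. Put
\[
b=\lceil2\log n\rceil,\qquad\theta=2^{-b},\qquad N=n+2b,\qquad D=3n2^b.
\]
We work with words of length $N$. Their last $2b$ bits are never stored and are treated as erased. A code consists of three independent random objects:
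\begin{itemize}
\item a uniform affine map $H:\{0,1\}^N\to\{0,1\}^k$;
\item a uniform affine map $\rho:\{0,1\}^N\to\{0,1\}^{N+2n}$, whose values are read as binary fractions;
\item a uniform polynomial of degree less than $2D$ over $\mathrm{GF}(2^N)$. A word is \emph{marked} if the first $b$ bits of the polynomial's value at that word are zero.
\end{itemize}
Each word is marked with probability $\theta$, and any $2D$ marks are independent.

\emph{Encoding:} Given the message $\mathbf m$ and the stuck values $\mathbf s^{\mathcal U}$, solve
\begin{equation}\label{eq:enc}
H(\mathbf c)=\mathbf m,\qquad\mathbf c^{\mathcal U}=\mathbf s^{\mathcal U}.
\end{equation}
Inspect up to $D$ solutions in order of increasing $\rho$, and write the first marked one.

\emph{Decoding:} Inspect up to $D$ words that agree with the unerased output bits, in order of increasing $\rho$. Output the value of $H$ at the first marked one.

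If $\rho$ is not injective or a search fails, a fixed default is used. Both searches take time polynomial in $n$. Indeed, each set searched is empty or an affine space, and so is its image under $\rho$. Put a basis of the direction space of this image in reduced echelon form. Increasing order is then binary counting in the pivot coordinates.

\begin{theorem}\label{thm:code}
For every message and every fixed pattern of defects and erasures with $v$ intact cells, the error probability averaged over the ensemble is at most
\begin{equation}\label{eq:code}
\left(1+O(1/n)\right)\frac{2^k}{2^k+2^v},
\end{equation}
with an absolute implied constant. Consequently, for fixed $0<\alpha,\beta<1$ and $R>R_0$, and for $nR\le k\le n$, a code drawn from the ensemble has, with probability $1-o(1)$, error probability $(1+o(1))\epsilon^*(n,2^k)$ on the BDEC.
\end{theorem}

\begin{IEEEproof}
\emph{1) An ideal scheme.}
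The two searches read at most $2D$ marks, at words determined by the affine maps and by earlier marks. We may therefore assume that all marks are independent. Now extend $\rho$ by infinitely many independent uniform affine digits, and remove the limit $D$. Say that this ideal scheme succeeds if both ends find the same word.

If it succeeds, so does the actual scheme, unless the original $\rho$ is not injective or one of at most $D+1$ lists begins with $D$ unmarked words. These lists are that of the encoder, and those of the decoder for the first $D$ candidates of the encoder. The exceptions have probability at most $4^{-n}+(D+1)\exp(-3n)=O(4^{-n})$, which can be absorbed in \eqref{eq:code}. It suffices to analyze the ideal scheme.

\emph{2) The encoder.}
Let $A$ be the solution set of \eqref{eq:enc}, and let $\mathbf c$ be the selected word. Put $t_1=\theta2^{e+2b}/\mu$ and $\tau=t_1\rho(\mathbf c)$, with $\tau=\infty$ if $A$ has no marked word. For $0<t\le t_1$, let $Y$ be $\theta$ times the number of words in $A$ with $\rho\le t/t_1$. There are $2^{e+2b+v}$ words that mask the defects, and their values under $(H,\rho)$ are uniform and pairwise independent. Hence $\E Y=t$ and $\operatorname{Var}Y\le\theta t$.

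For $y\ge0$,
\begin{equation}
\exp(-y)\le\exp(-t)-(y-t)\exp(-t)+\min\{1,t^{-2}\}(y-t)^2.
\end{equation}
To see this, note that the Taylor remainder divided by $(y-t)^2$ equals $\int_0^1(1-s)\exp(-t-s(y-t))\,ds$. This decreases in $y$, and at $y=0$ it is $(1-(1+t)\exp(-t))/t^2\le\min\{1,t^{-2}\}$. It follows that
\begin{equation}\label{eq:enctail}
P(\tau>t)\le\E\exp(-Y)\le\exp(-t)+\theta\min\{1,1/t\}\qquad(0<t\le t_1).
\end{equation}
In particular, $P(\tau>t)\le\min\{1,2/t_1\}$ for $t\ge t_1$.

\emph{3) The decoder.}
Condition on $H$, and on the values of $\rho$ and the marks on $A$, and suppose that $\tau<\infty$. No marked word of $A$ precedes $\mathbf c$. For each word outside $A$, some affine function vanishes on $A$ but not at that word, so its value of $\rho$ is still uniform. The decoder searches $2^{e+2b}$ words. Among them, the expected number that lie outside $A$ and precede $\mathbf c$ is at most $2^{e+2b}\rho(\mathbf c)=\mu\tau/\theta$. By Jensen's inequality, they are all unmarked with probability at least
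\[
(1-\theta)^{\mu\tau/\theta}=\exp(-\mu'\tau),\qquad\mu'\triangleq\frac\mu\theta\ln\frac1{1-\theta}\in\left[\mu,\frac\mu{1-\theta}\right].
\]
By \eqref{eq:enctail} and $t_1\le2^N$, the failure probability is therefore at most
\begin{align}
\int_0^\infty\mu'\exp(-\mu't)P(\tau>t)\,dt&\le\frac{\mu'}{1+\mu'}+\theta\min\{1,(1+N)\mu'\}\nonumber\\
&\quad+\exp(-\mu t_1)\min\{1,2/t_1\}.
\end{align}
Since $\mu t_1\ge1/\theta$ and $\theta N=O(1/n)$, the last two terms are $O(1/n)\min\{1,\mu\}$. This proves \eqref{eq:code}.

Finally, the error probability of a code on the BDEC divided by $\epsilon^*(n,2^k)$ is at least one. Its ensemble mean is $1+o(1)$ by \eqref{eq:code} and Theorem~\ref{thm:main}. Markov's inequality, applied to this ratio minus one, gives the second assertion.
\end{IEEEproof}

\subsection{Cost of Redundancy Allocation}

The ensemble above does not depend on $\alpha$ or $\beta$. The scheme of \cite{KK14} instead fixes $l+r=n-k$, takes an $[n,k+l]$ linear code, and assigns $2^l$ of its codewords to each message. Its decoder chooses at random among the codewords that agree with the output. As in \cite{KK14}, we count a failure when the defects are not masked or the codeword is not recovered.

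\begin{corollary}\label{cor:alloc}
Fix $0<\alpha,\beta,\epsilon<1$. There is a $c>0$ such that, for all large $n$, every such scheme with failure probability at most $\epsilon$ has $k\le\log M^*(n,\epsilon)-c\sqrt n$, whatever the allocation $(l,r)$.
\end{corollary}

\begin{IEEEproof}
Given the counts, masking succeeds with probability at most $2^{l-u}$. After successful masking, decoding succeeds with probability at most $2^{r-e}$. Thus
\begin{equation}\label{eq:quad}
1-\epsilon\le P(u\le l+\log n,\ e\le r+\log n)+1/n.
\end{equation}
The vector $(u-n\beta,e-n\ta)/\sqrt n$ converges in law to a centered nondegenerate Gaussian vector $(G_1,G_2)$ with $\operatorname{Var}(G_1+G_2)=C(1-C)$. By \eqref{eq:quad}, both entries of $(l-n\beta,r-n\ta)/\sqrt n$ are bounded below. If the claim were false, then by \eqref{eq:expansion} this vector would converge along a subsequence to some $(y_1,y_2)$ with $y_1+y_2\le q\sqrt{C(1-C)}$. This gives
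\[
1-\epsilon\le P(G_1\le y_1,\ G_2\le y_2)<P(G_1+G_2\le y_1+y_2)\le1-\epsilon,
\]
a contradiction.
\end{IEEEproof}

\section{Numerical Examples}\label{sec:num}

Table~\ref{tab:rates} evaluates \eqref{eq:R0} for three channels. The interval $(R_0,\Rcr)$ of Corollary~\ref{cor:two} is short when erasures are rare. For $\alpha\ge5/6$ we have $R_0=h(\gamma)\Rcr$, so the fraction of $(0,\Rcr)$ that it covers tends to one as $\alpha\to1$.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{Range of Rates in Theorem~\ref{thm:main}, Rounded to Three Decimals}
\label{tab:rates}
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$\alpha$&$\beta$&$R_0$&$\Rcr$&$C$\\ \hline\hline
0.1&0.1&0.673&0.681&0.810\\ \hline
0.5&0.2&0.223&0.250&0.400\\ \hline
0.9&0.2&0.013&0.042&0.080\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:con}

For $0<\alpha,\beta<1$ and rates above $R_0$, the optimal error probability of the BDEC is asymptotic to $\E[M/(M+2^V)]$. This expression depends on the channel only through its capacity, and it is attained in polynomial time without dividing the redundancy in advance.

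Three questions remain. We make no claim of optimality at rates $R\le R_0$, and $R_0$ has not been optimized. The converse comes with no useful rate of convergence, so it does not certify codes of a particular short length. Finally, our codes are drawn at random, and their worst-case running time exceeds the cubic time of \cite{KK14}.

\appendix[Proof of Corollary~\ref{cor:fixed}]

Let $k_n$ be the real number with $F_n(2^{k_n})=\epsilon$. The law of large numbers gives $k_n/n\to C>R_0$. By Theorem~\ref{thm:main}, for each $\delta\in(0,1)$ and all large $n$,
\[
\lfloor2^{k_n}\rfloor\le M^*(n,\epsilon)\le2^{k_n}/(1-\delta).
\]
Thus $k^*=k_n+o(1)$. Since $\omega$ is Lipschitz, it suffices to prove \eqref{eq:expansion} for $k_n$.

Let $\Lambda$ be a logistic variable independent of $V$, with $P(\Lambda\le y)=1/(1+2^{-y})$. Then
\[
F_n(2^k)=P(V\le k-\Lambda).
\]
Put $\sigma=\sqrt{nC(1-C)}$ and $\xi_y=(y-nC)/\sigma$, and write $\{y\}$ for the fractional part of $y$. Esseen's expansion for lattice sums \cite{Esseen} states that, uniformly in real $y$,
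\begin{equation}
P(V\le y)=\Phi(\xi_y)+\frac{\Phi'(\xi_y)}\sigma\left(\frac{1-2C}6(1-\xi_y^2)+\frac12-\{y\}\right)+o(1/\sigma).
\end{equation}
Substitute $y=k-\Lambda$ and take expectations. Since $\Lambda$ has mean zero and finite variance, replacing $\xi_y$ by $\xi_k$ costs $O(\sigma^{-2})$. Moreover, $\Lambda$ is symmetric and
\[
\frac12-\{y\}=\sum_{j\ge1}\frac{\sin(2\pi jy)}{\pi j},\qquad\E\cos(t\Lambda)=\frac{\pi t/\ln2}{\sinh(\pi t/\ln2)},
\]
where the series converges boundedly for noninteger $y$. Hence $\E[1/2-\{k-\Lambda\}]=\omega(k)$, and uniformly in $k$,
\begin{equation}
F_n(2^k)=\Phi(\xi_k)+\frac{\Phi'(\xi_k)}\sigma\left(\frac{1-2C}6(1-\xi_k^2)+\omega(k)\right)+o(1/\sigma).
\end{equation}
Setting this equal to $\epsilon=\Phi(-q)$ yields
\[
\xi_{k_n}=-q-\frac1\sigma\left(\frac{1-2C}6(1-q^2)+\omega(k_n)\right)+o(1/\sigma),
\]
which is \eqref{eq:expansion}. The bound on $|\omega|$ follows from $\sinh(2\pi^2/\ln2)>10^{12}$ and $2\pi/\ln2<9.1$.

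\end{document}
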